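# Delimiting affine decision rules for networks with edge failures using a cycle argument

Claude

*Autonomous unpublished manuscript*

**Keywords:** Network design; Network resiliency; Two-stage robust optimization; Affine decision rules

## Abstract

We revisit the single-commodity network design model of Matthews, Gounaris, and Kevrekidis (2019), in which capacity can be bought on every edge and up to $k$ edges then fail, provided that no terminal loses all of its edges. Their main theoretical result states that affine decision rules are exact for $k\le 1$ and, under two assumptions, infeasible for $k\ge 2$. The first half is a known one-line interpolation. The second half is false as printed, as we show with a five-node network. We replace it with a necessary and sufficient condition, whose necessity follows from one identity applied along one cycle. For $k\ge2$ and a simple graph, a feasible affine rule exists exactly when the demands can be met using edges that never fail and triangle edges that join two terminals of degree two. Parallel edges are also treated. This proves the published conclusion on every instance for which it is true.

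## 1. Introduction

A network that must stay in service after some of its edges fail needs both spare capacity and a plan for rerouting. Capacity is bought before the failures are known, while flows are chosen afterwards, so the design task is a two-stage robust optimization problem. Such problems are often simplified by requiring the second-stage decisions to be affine in the uncertain data (Ben-Tal, Goryashko, Guslitzer, & Nemirovski, 2004).

The cost of this restriction has been studied in several settings. Bertsimas and Goyal (2012) showed by interpolation that affine rules are optimal when the uncertainty set is a simplex. Leclère (2026) characterized when they are exact for all right-hand sides at once, which leaves open what happens on a given network. For networks with uncertain demands, Poss and Raack (2013) interpreted coefficients of an affine routing as circulations, and Al-Najjar, Ben-Ameur, Leguay, and Elias (2022) gave a cycle-based formulation. For edge failures, it is standard practice to move the traffic of a failed edge onto a precomputed bypass (see, e.g., Wang et al., 2010). We use all three ideas below: interpolation, circulations and bypasses.

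The closest work is that of Matthews, Gounaris, and Kevrekidis (2019), hereafter MGK. Their Proposition 1 states that affine rules are exact when at most one edge fails. Their Proposition 2 states that affine rules are infeasible for a failure budget $k\ge2$ whenever

- **(A1)** some admissible scenario has two failed edges, and
- **(A2)** the demands cannot be met using only edges that never fail.

Their argument derives a normal form for the rule on edges that can fail, derives it separately on the remaining edges, and substitutes it into the balance equations. It also normalizes opposing flows twice. We know of no other proof, and of no correction. We keep only their first cancellation, their Eq. (11), and apply it to a single circulation. The normal form, the case distinction and the normalizations all become unnecessary.

The contributions of this paper are the following.

1. We give a one-paragraph proof of a necessary condition for affine feasibility when $k\ge2$, and we show that the condition is sufficient.
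2. We recover MGK's Proposition 2, without (A1), for all networks that avoid one local configuration, which we call an exceptional edge.
3. We show that some such qualification is unavoidable. The printed statement has a counterexample and therefore cannot be proved verbatim.

Section 2 defines the problem. Section 3 contains the proofs and the counterexample, and Section 4 concludes. The proofs rely on no cited result.

## 2. Problem definition

Let $G=(V,E)$ be a finite connected graph in which each edge $e$ has an origin $o(e)$ and a different destination $d(e)$. Parallel edges are allowed. The demand vector $b\in\mathbb R^V$ is nonzero and sums to zero. A node $i$ is a *terminal* if $b_i\ne0$. We write $V_T$ for the set of terminals, $\delta(i)$ for the set of edges at node $i$, and $D_i=|\delta(i)|\ge1$ for its degree.

A *flow* $f=(f^f,f^b)$ assigns a nonnegative forward and backward amount to each edge. Its *net flow* is $x=f^f-f^b$. It *meets the demands* if $Ax=b$, where

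$$
(Ax)_i=\sum_{e:\,d(e)=i}x_e-\sum_{e:\,o(e)=i}x_e .
$$

Let $\xi_e=1$ indicate that edge $e$ has failed. For an integer $k\ge0$, MGK's uncertainty set is

$$
\Xi=\Big\{\xi\in\{0,1\}^E:\ \sum_{e\in E}\xi_e\le k,\quad \sum_{e\in\delta(i)}\xi_e\le D_i-1\ \ \forall\, i\in V_T\Big\}. \tag{1}
$$

Given pre-installed capacities $p\ge0$ and unit costs $c^u,c^f$, we choose new capacities $u\ge0$ and a *rule* that assigns a flow $f(\xi)$, with net flow $x(\xi)$, to each scenario:

$$
\begin{aligned}
\min_{u\ge0,\ f(\cdot)}\quad & \sum_{e\in E}c^u_eu_e+\max_{\xi\in\Xi}\sum_{e\in E}c^f_e\big(f^f_e(\xi)+f^b_e(\xi)\big)\\
\text{s.t.}\quad & Ax(\xi)=b && \forall\,\xi\in\Xi\\
& 0\le f^f_e(\xi),\,f^b_e(\xi)\le(1-\xi_e)(u_e+p_e) && \forall\,\xi\in\Xi,\ \forall\,e\in E .
\end{aligned} \tag{2}
$$

Since flows may be chosen separately for each scenario, this is MGK's min-max-min problem. The affine approach adds the requirement that $f(\xi)$ be an affine function of $\xi$.

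Let $\mathbf 1_l$ denote the vector in which only edge $l$ has failed. An edge is *protected* if it fails in no scenario of $\Xi$. Restoring failed edges preserves membership in $\Xi$, so $l$ is unprotected exactly when $\mathbf 1_l\in\Xi$. For $k\ge1$, the protected edges are those at terminals of degree one.

## 3. Affine decision rules and their limitations

### 3.1. At most one edge failure

The first half of MGK's result follows from the interpolation argument of Bertsimas and Goyal (2012), which we include for completeness.

**Proposition 1.** *If $k\le1$, every rule agrees on $\Xi$ with an affine rule. Hence affine rules attain the optimum of (2) whenever it exists.*

**Proof.** Every scenario is $0$ or some $\mathbf 1_l$. Thus any rule $f$ agrees on $\Xi$ with

$$
\xi\ \mapsto\ f(0)+\sum_{l:\,\mathbf 1_l\in\Xi}\xi_l\,\big(f(\mathbf 1_l)-f(0)\big).
$$

The constraints and the objective of (2) depend only on the values of the rule on $\Xi$. □

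### 3.2. Multiple edge failures

Call an edge $l$ *exceptional* if it lies on a cycle each of whose other edges shares with $l$ a terminal of degree two. At most two edges of a cycle meet $l$, so such a cycle has length two or three. In a simple graph, $l$ is therefore exceptional exactly when it lies on a triangle and both of its ends are terminals of degree two. With parallel edges there is one further case, in which $l$ and an edge parallel to it are the only two edges at some terminal.

**Proposition 2.** *If $k\ge2$, then (2) has a feasible solution with an affine rule if and only if the demands can be met using only protected and exceptional edges.*

**Proof.** *Necessity.* Let $x(\xi)$ be the net flow of a feasible affine rule. It is affine, satisfies $Ax(\xi)=b$, and vanishes on failed edges. Since $Ax(0)=b$, it suffices to show that every unprotected edge $l$ with $x_l(0)\ne0$ is exceptional. Put

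$$
z=x(0)-x(\mathbf 1_l).
$$

Then $Az=0$ and $z_l=x_l(0)\neq0$. Hence $l$ lies on a cycle $C$ in the support of $z$: if $l$ were a bridge of that support, summing $Az=0$ over one side of it would give $z_l=0$. Let $e\ne l$ be an edge of $C$. If $\mathbf 1_e+\mathbf 1_l$ were in $\Xi$, then, because $x$ is affine,

$$
z_e=x_e(\mathbf 1_e)-x_e(\mathbf 1_e+\mathbf 1_l)=0-0=0, \tag{3}
$$

contrary to the choice of $C$. So $\mathbf 1_e+\mathbf 1_l\notin\Xi$. As $k\ge2$, this means that some terminal has all its edges in $\{e,l\}$. That terminal lies on $C$, so it has degree two and is shared by $e$ and $l$. Thus $l$ is exceptional.

*Sufficiency.* Let $X$ be the set of exceptional edges. Write a flow that meets the demands as $g=g^0+\sum_{l\in X}g^l$, where $g^0$ uses only protected edges and $g^l$ uses only $l$. For each $l\in X$, fix a cycle as in the definition. Let $h^l$ carry the same amounts as $g^l$ between the ends of $l$, but along the rest of that cycle. The affine rule

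$$
f(\xi)=g^0+\sum_{l\in X}\big((1-\xi_l)\,g^l+\xi_l\,h^l\big) \tag{4}
$$

meets the demands, since $g^l$ and $h^l$ have the same balance at every node. Each flow in (4) that uses an edge $e$ has its coefficient in $[0,1-\xi_e]$. For $g^0$ this holds because $\xi_e=0$, and for $g^l$ because $l=e$. For $h^l$ it holds because the terminal shared by $e$ and $l$ imposes $\xi_e+\xi_l\le1$. The capacity constraints are therefore satisfied when $u_e$ is the total amount that $g$ and all the $h^l$ place on $e$. □

The necessity part alone gives the infeasibility statement in its original form.

**Corollary 3.** *If $k\ge2$, the network has no exceptional edge, and (A2) holds, then no affine rule is feasible for (2), whatever capacities are installed.*

**Proof.** Otherwise, by Proposition 2, the demands could be met using only protected edges. □

This can happen even though (2) is feasible. For example, the complete graph on four nodes has no protected or exceptional edge, yet it stays connected after any two failures.

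The condition in Proposition 2 is easy to test. Keep only the protected and exceptional edges, and check that the demands sum to zero on each connected component, including isolated nodes. The proposition also holds when $\{0,1\}^E$ is relaxed to $[0,1]^E$ in (1), as in MGK's Appendix A. Indeed, necessity uses only binary scenarios, and sufficiency does not use integrality.

### 3.3. A counterexample to the unqualified statement

Take two triangles $v s_1t_1$ and $v s_2t_2$ that share only the node $v$. Set $b_v=0$, $b_{s_j}=-1$ and $b_{t_j}=1$ for $j=1,2$, and let $k\ge2$. The edges $s_1t_1$ and $s_2t_2$ can fail together, so (A1) holds. No edge is protected, so (A2) holds.

Now install one unit of capacity on every edge and, for $j=1,2$, send

$$
1-\xi_{s_jt_j}\ \text{ along } s_j\to t_j,\qquad\qquad \xi_{s_jt_j}\ \text{ along } s_j\to v\to t_j .
$$

If $s_jt_j$ is working, it carries the whole unit and the other two edges of its triangle are unused. If it has failed, the constraints of (1) at $s_j$ and $t_j$ guarantee that both of those edges are working. This affine rule is feasible, contrary to MGK's Proposition 2. None of the preprocessing steps in their Appendix B alters the instance.

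The gap in the published argument lies between their Eqs. (11) and (12). The former eliminates the dependence of the flow on $e$ upon $\xi_l$ when $e$ and $l$ *can fail together*. The latter eliminates it for every $l\ne e$. However, the two edges at a terminal of degree two can never fail together. By Proposition 2 above, this omission changes the conclusion precisely when the demands can be met on the protected and exceptional edges together, but not on the protected edges alone.

## 4. Conclusions

In MGK's model, affine rules are exact for at most one failure because every rule can be interpolated. For two or more failures, an affine rule must divert the flow of a failed edge around a cycle whose other edges cannot fail with it. The uncertainty set permits this only at exceptional edges. This observation shortens the infeasibility proof, removes assumption (A1), and identifies all the instances on which the published statement fails. Those instances are very special, so MGK's practical conclusion stands: multiple failures generally require a more flexible method, such as their column and constraint generation algorithm.
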